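\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\eps}{\varepsilon}

\title{\textbf{How Long Does Log--Shift Invariance Last? A Sharp Depth Window and Anomalous Shell Dynamics in Residual Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Generalized Resolution--Shell Dynamics (GRSD) framework derives power--law spectral transport from log--shift invariance of the couplings between spectral shells of the tangent kernel. Zhang (2025) argued that a residual network with step size $\eps$ has this invariance, to accuracy $\eta$, once its depth exceeds order $\eps^{-2}\eta^{-3}$.

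We show how far such a statement can be improved. We compute the shell couplings exactly for a wide linear residual network with small steps, trained by gradient flow on one example with a small initial error. At initialization, depth of order $\eps^{-2}\eta^{-1}$ is necessary and sufficient for the diagonal part of the invariance. On a training horizon $T$, the depth must also be \emph{at most} of order $\eps^{-2}\eta/T$. On an intermediate window at eigenvalue $\Lambda$, no depth brings the relative error below order $\min\{1,\sqrt{\Lambda T}\}$.

Large depth leads to a different scale--free regime. Eigenvalues drift at a speed proportional to $\lambda^{3/2}$, and the loss decays as $t^{-3/2}$. The mean squared coupling between eigenvalues $\lambda$ and $\mu$ is $(\lambda\mu)^{7/4}$ times an explicit function of $\log(\lambda/\mu)$.
\end{abstract}

\section{Introduction}

The losses of deep networks often follow power laws in training time, data and model size \cite{kaplan}. Solvable models usually trace these laws to the spectrum of a fixed kernel \cite{jacot,bordelon}. Much less is known about how that spectrum moves during training.

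Zhang \cite{zhang} studies this motion in the GRSD framework, which groups the eigenvalues of the tangent kernel $M=JJ^*$ into logarithmic shells. The main structural hypothesis is log--shift invariance: the diagonal couplings of $\dot M$ are proportional to the eigenvalue, and the off--diagonal couplings depend only on the distance between shells. Theorem~2 of \cite{zhang} asserts this for individual layers of a residual network beyond depth $\eps^{-2}\eta^{-2}$. Proposition~1 there transfers it to the full kernel at total depth $\eps^{-2}\eta^{-3}$.

The static spectrum of such kernels is well understood. Hayase and Karakida \cite{hayase} wrote the single--example kernel as a recursion $H\mapsto AHA^*+qI$ and analyzed it by free probability. This is a matrix Kesten recursion \cite{gautie}, whose continuum version also describes delay times in disordered wires \cite{grabsch}. In that setting Ossipov \cite{ossipov} obtained the eigenvalue density from a Burgers equation. Belinschi, Ko{\l}odziejek and Szpojankowski \cite{bks} proved a tail of order $\lambda^{-1/2}$ for the critical free recursion; see \cite{ks} for matrices. We claim no novelty for the eigenvalue density that appears below. On the dynamical side, Lauditi, Pehlevan and Bordelon \cite{lauditi} track the outliers that training creates in weight spectra, and Zhang and Hayou \cite{hayou} study the width and depth limits of trained linear residual networks. To our knowledge, none of these works gives the bulk matrix elements of $\dot M$ in the eigenbasis of $M$ at large depth. Those are the quantities on which GRSD depends.

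We therefore ask: \emph{at which depths, and for how long, is a residual network log--shift invariant?} We answer this up to constants for linear blocks with independent Gaussian weights. Let $\tau=\eps^2L$ be the effective depth. On a window at eigenvalue $\Lambda$ and a horizon $T$, the relative error in the diagonal law has order
\[
\min\Bigl\{1,\ \sqrt\Lambda\Bigl(\frac1\tau+T\tau\Bigr)\Bigr\}.
\]
At initialization the exponent $3$ in the depth bound thus drops to $1$, and no further. On a positive horizon there is no depth threshold at all. We also find the scaling laws that replace log--shift invariance at large depth, with their exact constants.

Section~\ref{sec:grsd} recalls the shell statistics, and Section~\ref{sec:main} states the main theorems. Section~\ref{sec:mech} gives the exact solution behind them. Sections~\ref{sec:interp} and~\ref{sec:disc} discuss their meaning and limitations. Complete proofs are in Appendix~\ref{app}.

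\section{Shell Dynamics and Log--Shift Invariance}
\label{sec:grsd}

\subsection{Spectral shells and couplings}

Let $J(t)$ be the Jacobian of the output with respect to the parameters. Let $(\lambda_u,\phi_u)$ be orthonormal eigenpairs of $M(t)=J(t)J(t)^*$. The couplings are
\[
\Omega_{uu'}=\langle\phi_u,\dot M\phi_{u'}\rangle .
\]
For a simple eigenvalue, $\Omega_{uu}=\dot\lambda_u$ is its velocity. The other entries rotate the eigenbasis.

Fix a shell width $h>0$ and an integer $d\ge3$. The \emph{window at $\Lambda$} consists of the shells
\[
S_i=[\Lambda e^{(i-1)h},\Lambda e^{ih}),\qquad I_i=\{u:\lambda_u\in S_i\},\qquad 1\le i\le d .
\]
Unless stated otherwise, constants in $O(\cdot)$ and $\asymp$ depend only on $h$ and $d$. The symbol $\sim$ means that a ratio tends to one.

\subsection{The invariance condition}

Eigenvectors have arbitrary signs, so off--diagonal couplings are averaged after squaring, as in the experiments of \cite{zhang}. Condition~4 of that paper then takes the following form.

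\begin{condition}[Log--shift invariance]
\label{cond}
Up to a small error:
\begin{enumerate}
\item[(i)] the rate $\sum_{u\in I_i}\Omega_{uu}/\sum_{u\in I_i}\lambda_u$ does not depend on $i$;
\item[(ii)] for $i\ne j$, the mean of $\Omega_{uu'}^2$ over $I_i\times I_j$ depends only on $j-i$.
\end{enumerate}
\end{condition}

We measure errors relative to the size of the couplings. An absolute error can be made arbitrarily small by changing the unit of time.

\section{Sharp Bounds for Log--Shift Invariance}
\label{sec:main}

\subsection{The learning configuration}

Let $W_1,\dots,W_L$ be $n\times n$ matrices, initialized with independent $N(0,1/n)$ entries. For a unit input $z_0\in\mathbb R^n$, put
\[
z_\ell=A_\ell z_{\ell-1},\qquad A_\ell=\sqrt{1-\eps^2}\,I+\eps W_\ell .
\]
The target is the initial output multiplied by $1+\delta$, where $\delta\neq0$. All weights follow the gradient flow of
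\[
\mathcal L=\tfrac12|e|^2,\qquad e(t)=(1+\delta)z_L(0)-z_L(t).
\]
Write $B_{k\ell}=A_\ell\cdots A_{k+1}$, with $B_{\ell\ell}=I$, and $P_{k\ell}=B_{k\ell}B_{k\ell}^*$. Then $\dot e=-Me$, where
\begin{equation}
\label{eq:M}
M=\sum_{\ell=1}^LM^{(\ell)},\qquad M^{(\ell)}=\eps^2|z_{\ell-1}|^2P_{\ell L}.
\end{equation}

The blocks have the form $I+\eps G_\ell$ assumed in \cite{zhang}, with no parameter sharing and a rotation--invariant law. For small $\delta$, with probability tending to one, $\|G_\ell(t)\|\le5$ on $[0,1]$ and $\|J\|+\|\dot J\|$ is bounded independently of $n$ (Appendix~\ref{app:free}).

\subsection{The limiting shell statistics}

Fix $\tau>0$ and set $\eps^2=\tau/L$. We write $\Lim Z=\xi$ if, for every $\theta>0$,
\[
\lim_{L\to\infty}\ \limsup_{\delta\to0}\ \limsup_{n\to\infty}\ \mathbb P(|Z-\xi|>\theta)=0 .
\]
Such a limit is approached by finite networks, with a $\delta$ that does not shrink with the width. The two statistics in Condition~\ref{cond} become
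\[
\gamma_i(t)=\Lim\frac{\sum_{I_i}\Omega_{uu}}{2\delta\sum_{I_i}\lambda_u},
\qquad
K_{ij}(t)=\Lim\frac{n\sum_{I_i\times I_j}\Omega_{uu'}^2}{4\delta^2|I_i||I_j|}\quad(i\ne j).
\]
The relative error in part (i) is the \emph{defect}
\[
D(t)=\min_{\gamma\in\mathbb R}\frac{\max_i|\gamma_i(t)-\gamma|}{\max_i|\gamma_i(t)|}.
\]
This allows the common rate to depend on time in any way.

\subsection{Main theorems}

\begin{theorem}[Sharp depth window]
\label{thm:window}
There are constants $c_0,C_1>0$ with the following property. If $\frac14\le\Lambda\le c_0\tau^2$, the limits above exist for all $t\in[0,1]$, and for all $T\in[0,1]$,
\begin{equation}
\label{eq:main}
\sup_{0\le t\le T}D(t)\asymp\min\Bigl\{1,\ \sqrt\Lambda\Bigl(\frac1\tau+T\tau\Bigr)\Bigr\}.
\end{equation}
Moreover, $D(t)\asymp\min\{1,\sqrt\Lambda\,t\tau\}$ for $C_1\tau^{-2}\le t\le1$. At $t=0$ the limit $\delta\to0$ is unnecessary, and the result holds for every fixed $\delta\ne0$.
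\end{theorem}

Up to constants, a small accuracy $\eta$ is therefore achieved on $[0,T]$ exactly when
\begin{equation}
\label{eq:depth}
\frac{\sqrt\Lambda}{\eps^2\eta}\ \lesssim\ L\ \lesssim\ \frac{\eta}{\eps^2T\sqrt\Lambda}.
\end{equation}
Since $\tau^{-1}+T\tau\ge2\sqrt T$, the error is always at least of order $\min\{1,\sqrt{\Lambda T}\}$. When $0<\Lambda T\le c_0$, this order is attained at $\tau=T^{-1/2}$. The pointwise estimate shows that discarding an initial time interval does not remove the upper limit on depth.

For the second theorem, let $\langle\cdot\rangle_i$ denote the average over $S_i$ with weight $\lambda^{-3/2}d\lambda$. Let $\langle\cdot\rangle_{ij}$ be the corresponding product average over $S_i\times S_j$. Define
\begin{gather*}
\beta(0)=-2\tau,\qquad \beta(t)=\frac{\pi^{3/2}e^{-t/4}}{4\tau^2t^{3/2}}\quad(t>0),\\
\mathcal J(w)=1-w^2+\int_w^1\frac{1-u^2}{u^2}\bigl(u-(1-u^2)\artanh u\bigr)\,du,\\
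\mathcal K(\Delta)=\frac\pi4\cosh\frac\Delta4\ \mathcal J\Bigl(\tanh\frac{|\Delta|}4\Bigr).
\end{gather*}
The function $u-(1-u^2)\artanh u$ vanishes at zero and has derivative $2u\artanh u\ge0$. Hence $\mathcal K>0$.

\begin{theorem}[Anomalous shell dynamics]
\label{thm:anom}
Consider any sequence of triples $(\tau,\Lambda,t)$ with $\Lambda\to\infty$, $\Lambda/\tau^2\to0$ and $t\in[0,1]$.
\begin{enumerate}
\item[(a)] If $t\tau^2\to\infty$, then $\gamma_i(t)\sim\langle v\rangle_i/\langle\lambda\rangle_i$ for the velocity field
\begin{equation}
\label{eq:v}
v(\lambda,t)=\beta(t)\Bigl(\frac{6+t}{4t\tau}\,\lambda+\frac\pi2\,\lambda^{3/2}\Bigr).
\end{equation}
If also $t\le\frac12$, then $\Lim\mathcal L(t)/\mathcal L(0)\sim\beta(2t)/\tau$.
\item[(b)] If $t=0$ or $t\tau^2\to\infty$, then for $i\ne j$,
\[
K_{ij}(t)\sim\beta(t)^2\Bigl\langle(\lambda\mu)^{7/4}\,\mathcal K\Bigl(\log\frac\lambda\mu\Bigr)\Bigr\rangle_{ij}.
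\]
In particular, $K_{i+1,j+1}/K_{ij}\to e^{7h/2}$.
\end{enumerate}
\end{theorem}

Condition~\ref{cond}(ii) would require the last ratio to tend to $1$.

\begin{remark}[Units]
Multiplying the output and target by a constant multiplies $\Lambda$ and $1/T$ by the same factor. It leaves $D$, $\Lambda T$ and the ratios of the $K_{ij}$ unchanged. The failure of Condition~\ref{cond} therefore persists if $J$ is normalized to be bounded uniformly in depth.
\end{remark}

\subsection{Proof overview}

Each weight update has rank one. In the bulk of the spectrum, $M$ therefore changes only through the scalar gains $|z_\ell|^2$ in \eqref{eq:M}. We transport resolvents through the network along characteristic curves. This gives the rate of change of each gain and the contribution of each layer to each shell.

A shell at $\Lambda$ turns out to draw on layers at effective distance about $\sqrt\Lambda$ from the output. The defect measures how much the gain rate varies over that distance. Transporting two resolvents at once gives the off--diagonal couplings.

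\section{Structural Mechanism Behind the Depth Window}
\label{sec:mech}

\subsection{Exact shell statistics at every effective depth}

Let $s\in[0,\tau]$ denote effective depth measured from the input. For $0<\omega<\pi/(2\tau)$, set
\begin{equation}
\label{eq:char}
p_s=\omega\tan\omega s,\qquad m_s=\frac{\omega^2}{\cos^2\omega s},\qquad x_s=\frac{1-p_s}{m_s}.
\end{equation}
As $\omega$ increases, $x_\tau$ decreases strictly from $\infty$ to $0$ and then stays negative. Each $x>0$ thus determines a unique $\omega=\omega(x)$ with $x_\tau=x$. We regard \eqref{eq:char} as functions of $x$, and write $y_s$ for the curve $x_s$ with endpoint $y$.

Let $\mathcal C_t$ be the upward contour formed by the rays $\arg x=\pm3\pi/4$, $|x|\ge1/t$, and the arc $|x|=1/t$, $|\arg x|\le3\pi/4$.

\begin{proposition}[Exact solution]
\label{prop:exact}
Let $\tau>0$ and $t\in[0,1]$.
\begin{enumerate}
\item[(a)] There are probability measures $\sigma_s$ on $[0,\infty)$ with $m_s(x)=\int(x+\lambda)^{-1}d\sigma_s$. In particular, $\omega=\sqrt{m_0}$ is analytic on $\mathbb C\setminus(-\infty,0]$. The limiting eigenvalue distribution of $M$ is $\rho=\sigma_\tau$, and
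\[
\int_0^\tau\sigma_s(d\lambda)\,ds=\lambda\,\rho(d\lambda),\qquad
\Lim\frac{\mathcal L(t)}{\mathcal L(0)}=\int e^{-2t\lambda}d\sigma_0 .
\]
\item[(b)] Define the \emph{gain rate} by $g_s(0)=s+s^2$ and, for $t>0$,
\[
g_s(t)=\frac1{2\pi i}\int_{\mathcal C_t}e^{tx}\Gamma_s(x)\,dx,\qquad
\Gamma_s=1-\omega^2x_s=\sin^2\omega s+\frac\omega2\sin2\omega s .
\]
If $\rho(S_i)>0$, then
\[
\gamma_i(t)=\frac{\int_0^\tau g_s(t)\,\sigma_s(S_i)\,ds}{\int_0^\tau\sigma_s(S_i)\,ds}.
\]
\item[(c)] Put $\tilde g_s=g_s(t)-g_\tau(t)$. There is a finite positive measure $\nu$ on $[0,\infty)^2$ such that, for distinct $x,y>0$,
\begin{equation}
\label{eq:Q}
\begin{gathered}
Q(x,y):=\iint\frac{\nu(d\lambda,d\mu)}{(x+\lambda)(y+\mu)}
=2\int_0^\tau\bigl(x_sy_sU_s^2+\tilde g_sU_s\bigr)\,ds,\\
U_s=\int_0^s\tilde g_u\,\frac{m_u(x)-m_u(y)}{y_s-x_s}\,du .
\end{gathered}
\end{equation}
If $\rho(S_i)\rho(S_j)>0$, then $K_{ij}=\nu(S_i\times S_j)/(\rho(S_i)\rho(S_j))$.
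\end{enumerate}
\end{proposition}

The formula for $\rho$ belongs to the static theory \cite{ossipov,gautie}. The other measures $\sigma_s$ resolve it by layer, and parts (b) and (c) describe the dynamics. Two tools in our analysis are borrowed: following pairs of resolvents along characteristics, as in \cite{ces}, and reading overlaps from a double Stieltjes inversion, as in \cite{bun}.

\subsection{Each shell has its own depth}

Let $r=\tau-s$ be the distance from the output. Let $\kappa_i$ be the probability measure on $[0,\tau]$ proportional to $\sigma_{\tau-r}(S_i)\,dr$, and let $\bar r_i$ be its mean. Then
\begin{equation}
\label{eq:avg}
\gamma_i(t)=\int g_{\tau-r}(t)\,\kappa_i(dr).
\end{equation}

\begin{proposition}[Depth of a shell]
\label{prop:depth}
If $\Lambda\ge\frac14$ and $\Lambda/\tau^2$ is small enough, then $\rho(S_i)>0$ and
\[
\bar r_i\asymp\sqrt\Lambda,\qquad \bar r_d-\bar r_1\asymp\sqrt\Lambda,\qquad
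\int r^2d\kappa_i=O\Bigl(\Lambda\log\frac\tau{\sqrt\Lambda}\Bigr).
\]
If $\Lambda\to\infty$ and $\Lambda/\tau^2\to0$, then
\[
\rho(S_i)\sim\int_{S_i}\frac{d\lambda}{\pi\lambda^{3/2}},\qquad
\bar r_i\sim\frac\pi2\,\frac{\langle\lambda^{3/2}\rangle_i}{\langle\lambda\rangle_i}.
\]
\end{proposition}

\subsection{Training tilts the gain rate}

At $t=0$, the gain rate $s+s^2$ has relative slope of order $1/\tau$ near the output. The next result shows that this slope has order $t\tau$ once $t\gg\tau^{-2}$. These are the two terms in \eqref{eq:main}.

\begin{proposition}[Gain rate]
\label{prop:gain}
For $\tau\ge1$, $0<t\le1$ and $0\le r\le\tau$, with absolute constants,
\begin{align}
\partial_rg_{\tau-r}(t)&=\beta(t)\Bigl(1+O\Bigl(\frac{r+t^{-1/2}}\tau\Bigr)\Bigr),\label{eq:slope}\\
g_\tau(t)&=\beta(t)\,\frac{6+t}{4t\tau}\Bigl(1+O\Bigl(\frac1{\tau\sqrt t}\Bigr)\Bigr),\label{eq:top}\\
\int e^{-t\lambda}d\sigma_0&=\frac{\beta(t)}\tau\Bigl(1+O\Bigl(\frac1{\tau\sqrt t}\Bigr)\Bigr).\label{eq:loss}
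\end{align}
In addition,
\begin{equation}
\label{eq:early}
|\partial_rg_{\tau-r}(t)|\le C\tau,\qquad g_\tau(t)\ge\tfrac1{20}\tau^2e^{-8t\tau^2}.
\end{equation}
\end{proposition}

\section{Interpretation of the Results}
\label{sec:interp}

\subsection{Why depth averaging fails}

By \eqref{eq:M}, $\dot M^{(\ell)}$ is a scalar multiple of $M^{(\ell)}$ plus a bounded matrix of rank at most $2L$. At infinite width, each layer therefore satisfies Condition~\ref{cond} exactly in its bulk, with zero off--diagonal couplings. No layerwise depth threshold is needed in this model.

The failure comes from the sum. The proof of Proposition~1 in \cite{zhang} treats shell statistics as additive over layers. However, the shells of $M$ differ from those of its summands, and by Proposition~\ref{prop:depth} different shells of $M$ average over different layers. Theorem~\ref{thm:window} shows that the conclusion of that proposition, read with relative errors, fails at every fixed $t\in(0,1]$.

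One might try to keep part (ii) of the condition by counting all off--diagonal blocks as error. In the setting of Theorem~\ref{thm:anom}(b), the Frobenius norm of such a block, relative to that of the diagonal law on one shell, has order $|\beta|\sqrt\Lambda/\gamma_i$. By Appendix~\ref{app:window}, this is again of order $D(t)$.

\subsection{A constant--flux regime}

The second term of \eqref{eq:v} dominates when $t\tau\sqrt\lambda\gg1$. The modes being learned at time $t$ have $\lambda\asymp1/t$. They lie in this regime throughout the period $\tau^{-2}\ll t\ll1$, during which the loss decays as $t^{-3/2}$.

The eigenvalue density there is $\lambda^{-3/2}/\pi$. The flux of eigenvalues is therefore $\beta(t)/2$ at every scale. Power--law transport does occur, with the exponent $3/2$ that corresponds to constant flux.

\subsection{The time factor}

For $\tau^{-2}\ll t\ll(\tau\sqrt\Lambda)^{-1}$, the defect tends to zero and \eqref{eq:v} is proportional to $\lambda t^{-5/2}$. The diagonal law and gradient flow alone thus do not force the form $c\lambda/t$ obtained in Theorem~1 of \cite{zhang}. That theorem has further hypotheses on the Jacobian blocks, which we have not examined.

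\section{Discussion and Limitations}
\label{sec:disc}

\subsection{Scope of the bounds}

Our lower bounds constrain any theorem about residual networks that covers linear Gaussian blocks. The matching upper bounds, and the exponents $3/2$ and $7/4$, are proved only for this model. Width tends to infinity first. At positive times, $\delta$ must be small in a way that may depend on $L$, so we compute the leading motion of the kernel around lazy training \cite{chizat}. Velocity means eigenvalue drift throughout, as in Lemma~1 of \cite{zhang}.

\subsection{Future directions}

Smooth nonlinear branches, or a number of examples proportional to the width, add terms of large rank to $\dot M$. These may change the exponents. We also do not know whether \eqref{eq:main} holds for $T>0$ with $\delta$ independent of depth. For experiments, Theorem~\ref{thm:anom} suggests fitting a power of $\lambda\mu$ before testing a coupling matrix for Toeplitz structure.

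\appendix
\section{Technical proofs}
\label{app}

Write $\tr=n^{-1}\mathrm{Tr}$. We use two standard facts about the initial weights, for fixed $L$ as $n\to\infty$.
\begin{itemize}
\item The norms $\|W_\ell(0)\|$ tend to $2$ in probability \cite{geman}.
\item The normalized trace of any polynomial in the $W_\ell(0)$ and their transposes converges in probability to its value $\varphi(\cdot)$ on $*$--free standard circular elements $w_1,\dots,w_L$. This is Voiculescu's asymptotic freeness theorem. It follows from \cite[Theorem~5.4.2]{agz}, applied to the independent Hermitian matrices $W_\ell+W_\ell^*$ and $i(W_\ell-W_\ell^*)$.
\end{itemize}
Here $\varphi$ is the trace on the von Neumann algebra generated by the $w_\ell$, and $\|Z\|_p=\varphi(|Z|^p)^{1/p}$. Let $\mathcal B_\ell$ be the subalgebra generated by $w_1,\dots,w_\ell$.

\subsection{Reduction to free variables}
\label{app:free}

We keep the symbols $A_\ell,B_{k\ell},P_{k\ell}$ for the elements obtained by substituting $w_\ell$ for $W_\ell$. Define
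\begin{gather*}
H_\ell=\eps^2\sum_{k=1}^\ell P_{k\ell},\qquad
g^{[\ell]}(t)=\varphi\bigl(e^{-tH_L}B_{\ell L}P_{0\ell}H_\ell B_{\ell L}^*\bigr),\\
N=\eps^2\sum_{\ell=1}^Lg^{[\ell-1]}(t)P_{\ell L}.
\end{gather*}

\begin{lemma}
\label{lem:free}
Fix $L$, $\eps$ and $t\in[0,1]$, and let $n\to\infty$ and then $\delta\to0$. With probability tending to one, $M(t)$ and $\dot M(t)/(2\delta)$ have bounded norms. Their joint normalized trace moments converge in probability to those of $(H_L,N)$. Also $\mathcal L(t)/\mathcal L(0)\to\varphi(e^{-2tH_L}P_{0L})$. At $t=0$, these statements hold for each fixed $\delta\neq0$.
\end{lemma}

\begin{proof}
Work on the event $\max_\ell\|W_\ell(0)\|\le3$. Constants in this proof may depend on $L$, but not on $n$. The flow is
\[
\dot W_\ell=\eps B_{\ell L}^*\,e\,z_{\ell-1}^*,
\]
and $|e(t)|\le|e(0)|=O(|\delta|)$. Thus $\|\dot W_\ell\|=O(|\delta|)$ as long as all $\|W_\ell\|\le4$. For small $\delta$ this bound persists on $[0,1]$. It follows that $W_\ell(t)=W_\ell(0)+O(|\delta|)$ and $M(t)=M(0)+O(|\delta|)$ in norm. Duhamel's formula then gives
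\[
e(t)=\delta e^{-tM(0)}z_L(0)+O(\delta^2).
\]
Differentiating the forward pass gives
\[
\frac d{dt}|z_\ell|^2=2\Bigl\langle z_\ell,\ \eps^2\sum_{k=1}^\ell|z_{k-1}|^2P_{k\ell}B_{\ell L}^*e\Bigr\rangle .
\]

Let $Z$ be a polynomial in the initial weights and their transposes. The law of the weights is invariant under simultaneous orthogonal conjugation. So the law of $\langle z_0,Zz_0\rangle-\tr Z$ is unchanged if $z_0$ is replaced by an independent uniform unit vector. Its conditional mean is then zero and its conditional variance is $O(\|Z\|^2/n)$. Hence it tends to zero in probability.

Freeness gives $\varphi(P_{k\ell})=1$, so $|z_\ell(0)|^2\to1$. Approximating the exponential by polynomials, we obtain the limit of the loss and
\[
\frac1{2\delta}\frac d{dt}|z_\ell|^2=g^{[\ell]}(t)+O(|\delta|)+o_{\mathbb P}(1).
\]
In particular, $g^{[\ell]}(t)$ is real.

Now differentiate \eqref{eq:M}. Each $\dot W_k$ has rank at most one. The terms containing $\dot P_{\ell L}$ therefore have total rank at most $2L^2$ and norm $O(|\delta|)$, so they vanish from normalized traces as $n\to\infty$. The remaining terms give $N$. At $t=0$ we have $e=\delta z_L(0)$ exactly, and none of the approximations in $\delta$ is needed.
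\end{proof}

\subsection{One residual block}

Let $A=\sqrt{1-\eps^2}+\eps w$, where $\eps\le\frac1{10}$ and $w$ is circular and free from a von Neumann subalgebra $\mathcal B$. Put $\Xi=A^*A-1$. Then $\|\Xi\|\le5\eps$, $\varphi(\Xi)=0$ and $\varphi(\Xi^2)=2\eps^2-\eps^4$. For $Z,Z'\in\mathcal B$, freeness gives
\begin{equation}
\label{eq:free}
\varphi(\Xi Z)=0,\qquad\varphi(\Xi Z\Xi Z')=\varphi(\Xi^2)\varphi(Z)\varphi(Z').
\end{equation}

Factor $Z=Z_1Z_2$ in $\mathcal B$ with $\|Z_1\|_2^2=\|Z_2\|_2^2=\|Z\|_1$. By \eqref{eq:free}, $\|AZ_1\|_2=\|Z_1\|_2$ and $\|Z_2A^*\|_2=\|Z_2\|_2$. This gives the first statement below. The second follows from \eqref{eq:free} by induction on $\ell$:
\begin{equation}
\label{eq:norms}
\|AZA^*\|_1\le\|Z\|_1,\qquad
\varphi(P_{j\ell}P_{k\ell})=1+(\ell-k)\varphi(\Xi^2)\quad(j\le k\le\ell).
\end{equation}
Consequently $\|P_{k\ell}\|_2^2\le1+2\tau$, and
\begin{equation}
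\label{eq:gbound}
|g^{[\ell]}(t)|\le\|B_{\ell L}P_{0\ell}H_\ell B_{\ell L}^*\|_1\le\|P_{0\ell}\|_2\|H_\ell\|_2\le\tau(1+2\tau).
\end{equation}

\begin{lemma}
\label{lem:step}
Let $H,Z\in\mathcal B$ with $H\ge0$. For $x>0$, put
\[
R_x=(x+H)^{-1},\quad G_x=A^*(x+AHA^*)^{-1}A,\quad \hat x=x\bigl(1+2\eps^2\varphi(HR_x)\bigr).
\]
Uniformly in $H$, and for $x,y$ in a compact subset of $(0,\infty)$,
\begin{align*}
\varphi(G_xZ)&=\varphi(R_{\hat x}Z)+O(\eps^3\|Z\|_1),\\
\varphi(G_xZG_yZ)&=\varphi(R_{\hat x}ZR_{\hat y}Z)+2\eps^2xy\,\varphi(R_{\hat x}R_{\hat y}Z)^2+O(\eps^3\|Z\|_2^2).
\end{align*}
\end{lemma}

\begin{proof}
We have $G_x=(x(1+\Xi)^{-1}+H)^{-1}$ and $\|xR_x\|\le1$. Expanding in norm gives
\[
G_x=R_x+xR_x\Xi R_x-xR_x\Xi^2R_x+x^2R_x\Xi R_x\Xi R_x+O(\eps^3).
\]
Take the trace against an element of $\mathcal B$ and use \eqref{eq:free}. The linear term vanishes. The two quadratic terms act as
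\[
-\varphi(\Xi^2)\,x\bigl(1-x\varphi(R_x)\bigr)R_x^2=R_{\hat x}-R_x+O(\eps^4).
\]
This proves the first identity. In the second, the only additional term of order $\eps^2$ is the product of the two linear terms:
\[
xy\,\varphi(R_x\Xi R_xZR_y\Xi R_yZ)=xy\,\varphi(\Xi^2)\,\varphi(R_xR_yZ)^2 .
\]
The remainders are bounded by $|\varphi(EZFZ)|\le\|E\|\|F\|\|Z\|_2^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exact}}

In this proof $\tau$ is fixed, $L\to\infty$, and constants may depend on $\tau,x,y$.

\paragraph{Step I: Characteristics.}
We have $H_0=0$ and $H_\ell=\eps^2+A_\ell H_{\ell-1}A_\ell^*$. Set $x^{[L]}=x$. Obtain $x^{[\ell-1]}$ by applying the map $x\mapsto\hat x$ of Lemma~\ref{lem:step}, with $H=H_{\ell-1}$, to $x^{[\ell]}+\eps^2$. Then $x\le x^{[\ell]}\le(x+\tau)e^{2\tau}$. Put
\[
R_\ell^x=(x^{[\ell]}+H_\ell)^{-1},\qquad m^{[\ell]}=\varphi(R^x_\ell),\qquad p^{[\ell]}=\varphi(R_\ell^xH_\ell)=1-x^{[\ell]}m^{[\ell]}.
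\]
Iterate Lemma~\ref{lem:step}, using \eqref{eq:norms} and $L\eps^3=\tau\eps$. For $Z\in\mathcal B_k$ and $k\le\ell$, this gives
\begin{equation}
\label{eq:transport}
\varphi(R_\ell^xB_{k\ell}ZB_{k\ell}^*)=\varphi(R_k^xZ)+O(\eps\|Z\|_1).
\end{equation}
Taking $Z=1$ and summing over $k$ gives the first relation below. The second comes from the definition of $x^{[\ell-1]}$:
\begin{gather*}
p^{[\ell]}=\eps^2\sum_{k=1}^\ell m^{[k]}+O(\eps),\\
x^{[\ell-1]}-x^{[\ell]}=\eps^2\bigl(1+2x^{[\ell-1]}p^{[\ell-1]}\bigr)+O(\eps^4).
\end{gather*}

By Arzel\`a--Ascoli, these sequences have uniform subsequential limits as functions of $s=\eps^2\ell$. Any such limit satisfies
\[
p_0=0,\qquad p_s'=m_s,\qquad x_s'=-1-2x_sp_s,\qquad x_sm_s=1-p_s,\qquad x_\tau=x .
\]
Differentiating the fourth equation gives $m_s'=2m_sp_s$. So $m_s-p_s^2$ equals the positive constant $m_0$, which we call $\omega^2$. Solving $p_s'=\omega^2+p_s^2$ gives \eqref{eq:char}, and boundedness of $p_s$ forces $\omega\tau<\pi/2$. The endpoint $x$ determines $\omega$, so the whole sequence converges.

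\paragraph{Step II: Layer measures.}
The probability measure $f\mapsto\varphi(f(H_L)P_{\ell L})$ has Stieltjes transform $m^{[\ell]}+O(\eps)$, by \eqref{eq:transport}. This tends to $m_s(x)$ when $\eps^2\ell\to s$. Since $xm_s(x)\to1$ as $x\to\infty$, the measures converge weakly to a probability measure $\sigma_s$.

The cases $\ell=L$ and $\ell=0$ give the eigenvalue distribution and the loss, by Lemma~\ref{lem:free}. The identity $\int_0^\tau m_s\,ds=1-xm_\tau$ says that $\int\sigma_s\,ds=\lambda\rho$. This proves (a).

The measure $\rho$ has no atom at any $\lambda>0$. Indeed, $m_\tau-m_0=(1-xm_\tau)^2$ holds on the cut plane by analytic continuation. At $x=-\lambda+i\theta$, the left side has modulus at most $2/\theta$. An atom would make the right side of order $\theta^{-2}$ as $\theta\downarrow0$.

\paragraph{Step III: Diagonal couplings.}
By \eqref{eq:free} and \eqref{eq:norms}, $g^{[\ell]}(0)=\varphi(P_{0\ell}H_\ell)\to s+s^2$. For positive times, apply \eqref{eq:transport} twice:
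\begin{align*}
\varphi\bigl((x+H_L)^{-1}B_{\ell L}P_{0\ell}H_\ell B_{\ell L}^*\bigr)
&=\varphi(H_\ell R_\ell^xP_{0\ell})+O(\eps)\\
&=1-x^{[\ell]}m^{[0]}+O(\eps)\longrightarrow\Gamma_s(x).
\end{align*}
The left side is analytic on the cut plane. By \eqref{eq:gbound}, its modulus is at most $\tau(1+2\tau)/\mathrm{dist}(x,(-\infty,0])$. Vitali's theorem extends the convergence to complex $x$. Since
\[
e^{-t\lambda}=\frac1{2\pi i}\int_{\mathcal C_t}\frac{e^{tx}}{x+\lambda}\,dx\qquad(\lambda\ge0),
\]
dominated convergence gives $g^{[\ell]}(t)\to g_s(t)$. For bounded continuous $f$, a second use of dominated convergence gives
\[
\varphi(f(H_L)N)\to\int_0^\tau g_s(t)\int f\,d\sigma_s\,ds .
\]

It remains to replace $f$ by the indicator of a shell. We have
\[
|\tr(f(M)\dot M)|^2\le\tr\bigl(f(M)^2\bigr)\tr(\dot M^2)
\]
for every real Borel function $f$. Also $\|N\|_2$ is bounded in $L$, and $\rho$ has no atom at the shell endpoints. The error made by a continuous approximation of the indicator is therefore arbitrarily small. Lemma~\ref{lem:free} now proves (b).

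\paragraph{Step IV: Off--diagonal couplings.}
Replacing $\dot M$ by $\dot M-2\delta g_\tau(t)M$ changes no off--diagonal coupling. It replaces $N$ by $\tilde N_L$, where
\[
\tilde g^{[k]}=g^{[k]}(t)-g_\tau(t),\qquad
\tilde N_\ell=\eps^2\sum_{k=1}^\ell\tilde g^{[k-1]}P_{k\ell}=A_\ell\tilde N_{\ell-1}A_\ell^*+\eps^2\tilde g^{[\ell-1]}.
\]
The norms $\|\tilde N_\ell\|_2$ are uniformly bounded. Put
\[
Q^{[\ell]}=\varphi(R_\ell^x\tilde N_\ell R_\ell^y\tilde N_\ell),\qquad U^{[\ell]}=\varphi(R_\ell^xR_\ell^y\tilde N_\ell).
\]
The second identity of Lemma~\ref{lem:step} gives
\[
Q^{[\ell]}-Q^{[\ell-1]}=2\eps^2\bigl(x^{[\ell]}y^{[\ell]}(U^{[\ell-1]})^2+\tilde g^{[\ell-1]}U^{[\ell]}\bigr)+O(\eps^3).
\]
The resolvent identity and \eqref{eq:transport} give
\[
(y^{[\ell]}-x^{[\ell]})U^{[\ell]}=\eps^2\sum_{k=1}^\ell\tilde g^{[k-1]}\bigl(m^{[k]}(x)-m^{[k]}(y)\bigr)+O(\eps).
\]
For $x\ne y$, the curves $x_s$ and $y_s$ never meet, because $x_s$ is strictly decreasing in $\omega$ while it is positive. Hence $U^{[\ell]}\to U_s$, and $Q^{[L]}$ tends to the right side of \eqref{eq:Q}.

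Let $\nu^L$ be the joint spectral measure of left and right multiplication by $H_L$ on $L^2(\varphi)$, at the vector $\tilde N_L$. It is positive, its mass is bounded in $L$, and its double Stieltjes transform is $Q^{[L]}$. So $\nu^L$ converges vaguely to a measure $\nu$ satisfying \eqref{eq:Q}.

By \eqref{eq:gbound}, $\tilde N_L=H_L^{1/2}EH_L^{1/2}$ with $\|E\|\le C$. For nonnegative, compactly supported continuous $f_1,f_2$, this implies
\[
\iint f_1(\lambda)f_2(\mu)\,d\nu\le C^2\|\mu f_2\|_\infty\int\lambda f_1\,d\rho .
\]
The same bound holds with the variables exchanged. Thus $\nu$ gives no mass to the boundary of $S_i\times S_j$. Lemma~\ref{lem:free} then gives
\[
\Lim\frac1{4\delta^2n}\sum_{I_i\times I_j}\Omega_{uu'}^2=\nu(S_i\times S_j),\qquad\Lim\frac{|I_i|}n=\rho(S_i).
\]
This proves (c).\qed

\subsection{Proof of Proposition~\ref{prop:depth}}

\paragraph{Step I: Uniform estimates.}
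Let $\frac14\le x\le\tau^2$, $r=\tau-s$ and $q_s=r+\sqrt x$. We claim that, with absolute constants,
\begin{equation}
\label{eq:real}
x_s\asymp q_s^2,\qquad\partial_xx_s\asymp\frac{q_s}{\sqrt x},\qquad-\partial_xm_s\asymp\frac1{q_s^3\sqrt x}.
\end{equation}

Put $\theta=\pi/2-\omega\tau$ and $k_s=m_s^{-1/2}$. Then
\begin{equation}
\label{eq:k}
k_s=\frac{\sin(\theta+\omega r)}\omega,\qquad x_s=k_s^2-k_s\cos(\theta+\omega r).
\end{equation}
The second identity gives $\sqrt{x_s}\le k_s\le1+\sqrt{x_s}$. Since $x_s\ge x\ge\frac14$, we get $k_s\asymp\sqrt{x_s}$. The first identity gives $k_s\asymp r+\theta/\omega$, because $\theta+\omega r\le\pi/2$. Taking $r=0$ shows that $\theta/\omega\asymp\sqrt x$, and hence $k_s\asymp q_s$. Taking $s=0$ shows that $\omega\asymp1/\tau$.

It follows that $p_s=\sin(\omega s)/k_s\asymp s/(\tau q_s)$. Considering $s\ge\tau/2$ and $s<\tau/2$ separately, we get $1+sp_s\asymp\tau/q_s$. Differentiating \eqref{eq:char} now gives
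\begin{align*}
\omega\partial_\omega m_s&=2m_s(1+sp_s)\asymp\tau q_s^{-3},\\
-\omega\partial_\omega x_s&=s+p_s/m_s+2x_s(1+sp_s)\asymp\tau q_s .
\end{align*}
Dividing by the second relation at $s=\tau$ proves \eqref{eq:real}.

Since $-\partial_xm_s=\int(x+\lambda)^{-2}d\sigma_s$, the choice $x=\Lambda$ gives
\begin{equation}
\label{eq:dom}
\sigma_{\tau-r}([0,\Lambda e^{dh}])\le C\bigl(1+r/\sqrt\Lambda\bigr)^{-3}.
\end{equation}

\paragraph{Step II: Scaling limit.}
Take a sequence with $\Lambda/\tau^2\to0$ and $\Lambda^{-1/2}\to\alpha\in[0,2]$. Fix $x\ge1$ and $r>0$. Use \eqref{eq:k} at endpoint $\Lambda x$ and distance $r\sqrt\Lambda$ from the output. By Step~I, the angles in \eqref{eq:k} tend to zero. The second identity at distance zero gives $k_\tau/\sqrt\Lambda\to\alpha/2+\sqrt{x+\alpha^2/4}$. The first identity then gives
\begin{equation}
\label{eq:scale}
\Lambda\,m_{\tau-r\sqrt\Lambda}(\Lambda x)\to\Bigl(r+\frac\alpha2+\sqrt{x+\frac{\alpha^2}4}\Bigr)^{-2}.
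\end{equation}
By Stieltjes inversion, the law of $\lambda/\Lambda$ under $\sigma_{\tau-r\sqrt\Lambda}$ converges weakly to the density
\[
\frac{(2r+\alpha)\sqrt{\lambda-\alpha^2/4}}{\pi(r^2+\alpha r+\lambda)^2},\qquad\lambda>\alpha^2/4 .
\]
Its integrals against $dr$ and $r\,dr$ over $(0,\infty)$ are $f_\alpha$ and $f_\alpha\psi_\alpha$, where
\[
f_\alpha(\lambda)=\frac{\sqrt{\lambda-\alpha^2/4}}{\pi\lambda},\qquad
\psi_\alpha(\lambda)=\int_0^\infty\frac{\lambda\,dr}{r^2+\alpha r+\lambda}.
\]
For every interval $S\subset[1,e^{dh}]$, dominated convergence with \eqref{eq:dom} gives
\[
\frac1{\sqrt\Lambda}\int_0^\tau\sigma_{\tau-r}(\Lambda S)\,dr\to\int_Sf_\alpha,\qquad
\frac1\Lambda\int_0^\tau r\,\sigma_{\tau-r}(\Lambda S)\,dr\to\int_Sf_\alpha\psi_\alpha .
\]

\paragraph{Step III: Conclusion.}
On $(1,\infty)$, the function $f_\alpha$ is positive, and $\psi_\alpha$ is positive and strictly increasing. So $\rho(S_i)>0$ eventually, and the numbers $\bar r_i/\sqrt\Lambda$ have finite positive limits that increase strictly with $i$. Every sequence with $\Lambda\ge\frac14$ has a subsequence along which $\Lambda^{-1/2}$ converges. The uniform bounds on $\bar r_i$ and $\bar r_d-\bar r_1$ therefore follow by contradiction.

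The same argument gives $\int\sigma_s(S_i)\,ds\asymp\sqrt\Lambda$. With \eqref{eq:dom}, this bounds the second moment of $\kappa_i$. Finally, $f_0=1/(\pi\sqrt\lambda)$ and $\psi_0=\frac\pi2\sqrt\lambda$. Together with $\int\sigma_s\,ds=\lambda\rho$, these give the two asymptotic formulas.\qed

\subsection{Proof of Proposition~\ref{prop:gain}}

\paragraph{Step I: Expansion of $\omega$.}
In the sector $|\arg x|\le3\pi/4$, we have $|x+\lambda|\ge c(|x|+\lambda)$ for $\lambda\ge0$. Since $\omega^2$ is the Stieltjes transform of $\sigma_0$,
\begin{equation}
\label{eq:ombound}
|\omega(x)|^2\le C\omega(|x|)^2\le C\min\{\tau^{-2},|x|^{-1}\}.
\end{equation}
Put $\omega_0=\pi/(2\tau)$ and $\zeta(x)=\frac12+\sqrt{x+1/4}$. We claim that, for $|x|\ge1$ in the sector,
\begin{equation}
\label{eq:omexp}
\omega-\omega_0=O\Bigl(\frac{|x|^{1/2}}{\tau^2}\Bigr),\qquad
\omega-\omega_0=-\frac{\pi\zeta}{2\tau^2}+O\Bigl(\frac{|x|}{\tau^3}\Bigr).
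\end{equation}

Fix a small $c>0$. For $|x|\ge c\tau^2$, both statements follow from \eqref{eq:ombound}. Suppose that $1\le|x|\le c\tau^2$. For real $x$, \eqref{eq:k} shows that $\theta=\pi/2-\omega\tau$ satisfies
\begin{equation}
\label{eq:theta}
\sin\theta=\frac{\pi/2-\theta}\tau\Bigl(\frac{\cos\theta}2+\sqrt{x+\frac{\cos^2\theta}4}\Bigr).
\end{equation}
In particular, $\theta\le C\sqrt x/\tau\le\frac1{20}$.

Now move $x$ along a circle centered at zero, staying in the sector. While $|\theta|\le\frac1{10}$, the argument of the square root avoids $(-\infty,0]$, so \eqref{eq:theta} persists by analytic continuation. It then gives $|\theta|\le C|x|^{1/2}/\tau\le\frac1{20}$. By continuity, the identity and the bound hold on the whole arc. Expanding \eqref{eq:theta} gives $\theta=\pi\zeta/(2\tau)+O(|x|/\tau^2)$. Since $\omega-\omega_0=-\theta/\tau$, this proves \eqref{eq:omexp}.

\paragraph{Step II: Inversion.}
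For $s=\tau-r$, put
\[
\Phi(\omega)=-\partial_s\Gamma_s=-\omega\sin2\omega s-\omega^2\cos2\omega s .
\]
Then $\Phi'(\omega_0)=\pi+O((1+r)/\tau)$, and $\Phi''=O(\tau)$ on the disc $|\omega|\le C/\tau$. By \eqref{eq:omexp},
\begin{align*}
\Phi(\omega)&=\Phi(\omega_0)-\frac{\pi^2\zeta}{2\tau^2}+O\Bigl(\frac{r|x|^{1/2}+|x|}{\tau^3}\Bigr),\\
\omega^2&=\omega_0^2-\frac{\pi^2\zeta}{2\tau^3}+O\Bigl(\frac{|x|}{\tau^4}\Bigr).
\end{align*}
These expansions hold on all of $\mathcal C_t$, because $t\le1$.

Consider the map $F\mapsto(2\pi i)^{-1}\int_{\mathcal C_t}e^{tx}F(x)\,dx$. It annihilates polynomials, and it sends a term $O(|x|^k)$ to $O(t^{-k-1})$. By Hankel's formula, it sends $\zeta$ to $-e^{-t/4}/(2\sqrt\pi\,t^{3/2})$. It therefore sends $-\pi^2\zeta/(2\tau^2)$ to $\beta(t)$. This proves \eqref{eq:slope} and \eqref{eq:loss}.

For \eqref{eq:top}, use $\Gamma_\tau=1-x\omega^2$. Multiplication by $x$ corresponds to differentiation in $t$, so
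\[
g_\tau(t)=-\beta'(t)/\tau+O(t^{-3}\tau^{-4}),\qquad-\beta'(t)=\beta(t)\frac{6+t}{4t}.
\]

\paragraph{Step III: Early times.}
By \eqref{eq:ombound}, $|\Phi(\omega)|\le C\tau|\omega|^2\le C\tau/|x|$. Integrating over $\mathcal C_t$ gives the first bound in \eqref{eq:early}.

The identity $\Gamma_\tau=1-xm_0$ gives $g_\tau(t)=\int\lambda e^{-t\lambda}d\sigma_0$. Letting $x\to\infty$ in $x\Gamma_\tau$, and $x\downarrow0$ in $m_0$, we find
\[
\int\lambda\,d\sigma_0=\tau+\tau^2\le2\tau^2,\qquad\int\lambda^{-1}d\sigma_0\le\frac{\pi^2}{4\tau^2}.
\]
Markov's inequality gives $\sigma_0([\tau^2/10,8\tau^2])\ge\frac12$. The second bound in \eqref{eq:early} follows.\qed

\subsection{Proof of Theorem~\ref{thm:window}}
\label{app:window}

The limits exist by Propositions~\ref{prop:exact} and~\ref{prop:depth}. The assertion about fixed $\delta$ at $t=0$ follows from Lemma~\ref{lem:free}. Note that
\[
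D=\frac{\max_i\gamma_i-\min_i\gamma_i}{2\max_i|\gamma_i|}.
\]
Put
\[
\chi=\max_i\frac1{\tau\sqrt\Lambda}\int r^2d\kappa_i .
\]
By Proposition~\ref{prop:depth}, $\chi\to0$ uniformly as $\Lambda/\tau^2\to0$. We first choose $C_1$ large and then choose $c_0$ small.

\paragraph{Initialization.}
Since $g_{\tau-r}(0)=\tau+\tau^2-(2\tau+1)r+r^2$, formula \eqref{eq:avg} gives
\[
\gamma_i(0)=\tau+\tau^2-(2\tau+1)\bigl(\bar r_i+O(\chi\sqrt\Lambda)\bigr).
\]
By Proposition~\ref{prop:depth}, the rates have size $\asymp\tau^2$ and spread $\asymp\tau\sqrt\Lambda$. Thus $D(0)\asymp\sqrt\Lambda/\tau$.

\paragraph{Times $C_1\tau^{-2}\le t\le1$.}
Integrating \eqref{eq:slope} in $r$ and using \eqref{eq:avg} gives
\begin{equation}
\label{eq:late}
\gamma_i(t)=g_\tau(t)+\beta(t)\Bigl(\bar r_i+\sqrt\Lambda\;O\Bigl(\chi+\frac1{\tau\sqrt t}\Bigr)\Bigr).
\end{equation}
Our choice of constants makes the error smaller than a quarter of both $\min_i\bar r_i$ and $\bar r_d-\bar r_1$. By \eqref{eq:top}, $g_\tau(t)\asymp\beta(t)/(t\tau)$. The rates are therefore positive, their spread is $\asymp\beta(t)\sqrt\Lambda$, and
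\[
D(t)\asymp\frac{\sqrt\Lambda}{(t\tau)^{-1}+\sqrt\Lambda}\asymp\min\{1,\sqrt\Lambda\,t\tau\}.
\]

\paragraph{Times $0<t\le C_1\tau^{-2}$.}
By \eqref{eq:early}, $|\gamma_i(t)-g_\tau(t)|\le C\tau\sqrt\Lambda$ and $g_\tau(t)\ge\tau^2e^{-8C_1}/20$. For small $c_0$, this gives $D(t)=O(\sqrt\Lambda/\tau)$.

\medskip
If $T\le C_1\tau^{-2}$, the supremum of $D$ over $[0,T]$ thus has order $\sqrt\Lambda/\tau$. Otherwise it has order $\min\{1,\sqrt\Lambda\,T\tau\}$. Both cases agree with \eqref{eq:main}.\qed

\subsection{Proof of Theorem~\ref{thm:anom}}

The velocity formula in (a) follows from \eqref{eq:late}, \eqref{eq:top} and the asymptotics of $\bar r_i$. The loss formula follows from \eqref{eq:loss}. It remains to prove (b).

By the formula for $g_s(0)$, or by \eqref{eq:slope}, we have
\begin{equation}
\label{eq:tilt}
|\tilde g_{\tau-r}/\beta|\le Cr\ \ \text{on }[0,\tau],\qquad
\tilde g_{\tau-r}/\beta=r(1+o(1))\ \ \text{for }r=O(\sqrt\Lambda).
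\end{equation}
Define the rescaled measure and its transform by
\[
\hat\nu(E)=\beta^{-2}\Lambda^{-5/2}\nu(\Lambda E),\qquad
\hat Q(x,y)=\beta^{-2}\Lambda^{-1/2}Q(\Lambda x,\Lambda y).
\]
Eigenvalues far above the window contribute large terms to $\hat Q$. We remove them with the double difference
\[
\nabla F(x,y)=F(x,y)-F(x,3)-F(1,y)+F(1,3),\qquad x\in[1,2],\ y\in[3,4].
\]

\paragraph{Step I: Domination.}
Let both endpoints in \eqref{eq:Q} lie in $[\Lambda,4\Lambda]$, and put $q_s=\tau-s+\sqrt\Lambda$. Apply Proposition~\ref{prop:exact}(a) with effective depth $s$ in place of $\tau$. For each $u\le s$ it gives a probability measure $\sigma_u^{(s)}$ whose Stieltjes transform at $x_s$ is $m_u$. Therefore
\[
U_s=\int_0^s\tilde g_u\,\Psi_u(x_s,y_s)\,du,\qquad
\Psi_u(X,Y)=\int\frac{\sigma_u^{(s)}(d\lambda)}{(X+\lambda)(Y+\lambda)}.
\]
By \eqref{eq:real},
\[
\Psi_u(x_s,x_s)=-\frac{\partial_xm_u}{\partial_xx_s}\le\frac C{q_u^3q_s}.
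\]
Cauchy--Schwarz gives the same bound for $\Psi_u(x_s,y_s)$. For $j,k\in\{0,1\}$, differentiation under the integral gives $|X^jY^k\partial_X^j\partial_Y^k\Psi_u|\le\Psi_u$. Regard $U_s$ as a function of $(X,Y)=(x_s,y_s)$. By \eqref{eq:tilt},
\[
|X^jY^k\partial_X^j\partial_Y^kU_s|\le C|\beta|\,q_s^{-1}\int_0^sq_u^{-2}du\le C|\beta|\,q_s^{-2}.
\]
Since $X,Y\asymp q_s^2$, it follows that
\[
|\partial_X\partial_Y(XYU_s^2)|\le C\beta^2q_s^{-4},\qquad
|\partial_X\partial_Y(\tilde g_sU_s)|\le C\beta^2q_s^{-5}.
\]

By \eqref{eq:real}, $X$ and $Y$ vary by $O(q_s\sqrt\Lambda)$ as the endpoints range over $[\Lambda,4\Lambda]$. The double differences of the two integrands in \eqref{eq:Q} are thus $O(\beta^2\Lambda q_s^{-2})$ and $O(\beta^2\Lambda q_s^{-3})$. The second contributes $O(\Lambda^{-1/2})$ to $\nabla\hat Q$. After the substitution $s=\tau-r\sqrt\Lambda$, the contribution of the first is dominated by $C(1+r)^{-2}dr$.

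\paragraph{Step II: The limiting transform.}
Put $a=\sqrt x$ and $b=\sqrt y$. Take endpoints $\Lambda x,\Lambda y$ and $s=\tau-r\sqrt\Lambda$. By \eqref{eq:scale} with $\alpha=0$, and since $p_s\le\sqrt{m_s}\to0$,
\[
x_s/\Lambda\to(r+a)^2,\qquad y_s/\Lambda\to(r+b)^2 .
\]
The bound on $\Psi_u$ justifies dominated convergence in the formula for $U_s$, which gives
\[
\frac{\Lambda U_s}\beta\to\frac{\int_r^\infty u\bigl((u+a)^{-2}-(u+b)^{-2}\bigr)\,du}{(r+b)^2-(r+a)^2}.
\]
Integrating by parts, we find $\sqrt{x_sy_s}\,U_s/\beta\to V(r)$, where
\[
V(r)=\frac1{2r+a+b}\Bigl(r+(r+a)(r+b)\int_r^\infty\frac{du}{(u+a)(u+b)}\Bigr).
\]
As $r\to\infty$, $V^2=1-(a+b)/(2r)+O(r^{-2})$. By Step~I, $\nabla\hat Q\to\nabla\mathcal Q$, where
\[
\mathcal Q=2\int_0^\infty\Bigl(V(r)^2-1+\frac{a+b}{2(1+r)}\Bigr)dr .
\]
The terms added to $V^2$ are sums of functions of one variable, so $\nabla$ removes them. The function $\mathcal Q$ is analytic for $\operatorname{Re}a,\operatorname{Re}b>0$. It extends continuously to boundary points at which $a$, $b$ and $a+b$ are nonzero.

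\paragraph{Step III: The limiting measure.}
We have
\[
\nabla\hat Q=(x-1)(y-3)\iint\frac{1+\lambda}{x+\lambda}\,\frac{3+\mu}{y+\mu}\,\frac{\hat\nu(d\lambda,d\mu)}{(1+\lambda)^2(3+\mu)^2}.
\]
Taking $(x,y)=(2,4)$ shows that the weighted measures have bounded mass. Any weak limit point on $[0,\infty]^2$ satisfies the same identity with $\nabla\mathcal Q$ on the left. By analytic continuation, that identity holds for all $x,y$ in the cut plane.

Apply Stieltjes inversion in both variables. Functions of one variable, and mass at infinity, contribute no double jump. Hence $\hat\nu$ converges vaguely on $(0,\infty)^2$ to a measure $\nu_\infty$ determined by the double jump of $\mathcal Q$. Writing $\mathcal Q$ as a function of $(a,b)$, the density of $\nu_\infty$ off the diagonal is
\begin{equation}
\label{eq:jump}
\frac1{2\pi^2}\operatorname{Re}\bigl[\mathcal Q(-i\sqrt\lambda,i\sqrt\mu)-\mathcal Q(i\sqrt\lambda,i\sqrt\mu)\bigr].
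\end{equation}

For $k>0$, a change of variables gives
\[
\mathcal Q(ka,kb)=k\mathcal Q(a,b)+(a+b)k\log k .
\]
So $\nu_\infty$ is homogeneous under dilations. It has no atoms, since one atom would produce uncountably many. In particular, it gives no mass to the corner where two adjacent shells meet the diagonal. For $i\ne j$, the mass of the rescaled rectangle $\Lambda^{-1}(S_i\times S_j)$ therefore converges to the integral of \eqref{eq:jump} over it.

\paragraph{Step IV: Evaluating the density.}
By symmetry, assume $\lambda<\mu$. In both terms of \eqref{eq:jump}, write $a+b=i\Sigma$ and $b-a=i\Theta$, with $\Sigma,\Theta>0$. With $u=2r+i\Sigma$, we have $2V=F(u)$, where
\[
F(u)=1-\frac{i\Sigma}u+\Bigl(\frac u{i\Theta}-\frac{i\Theta}u\Bigr)\artanh\frac{i\Theta}u .
\]
This function is analytic for $\operatorname{Re}u>0$ and continuous up to the imaginary axis away from zero. At infinity, $F^2=4-4i\Sigma/u+O(|u|^{-2})$.

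The last term in the definition of $\mathcal Q$ is purely imaginary. Hence $4\operatorname{Re}\mathcal Q$ is the integral of $\operatorname{Re}(F^2-4)$ along the horizontal ray from $i\Sigma$. Rotate this ray onto the imaginary axis. The large quarter circle contributes $(-4i\Sigma)(-i\pi/2)=-2\pi\Sigma$. Thus
\begin{equation}
\label{eq:rotate}
4\operatorname{Re}\mathcal Q=-2\pi\Sigma-\int_\Sigma^\infty\operatorname{Im}\bigl(F(i\xi)^2\bigr)\,d\xi .
\end{equation}
For $\xi>\Theta$, the value $F(i\xi)$ is real. For $\xi=w\Theta$ with $0<w<1$, the boundary value from the right is
\[
F(i\xi)=1-\frac\Sigma{w\Theta}-\Bigl(\frac1w-w\Bigr)\Bigl(\artanh w+\frac{i\pi}2\Bigr).
\]

Put $P=\sqrt\lambda+\sqrt\mu$ and $w_0=(\sqrt\mu-\sqrt\lambda)/P$. For $a=i\sqrt\lambda$, we have $\Sigma=P>\Theta$, so the integral in \eqref{eq:rotate} vanishes. For $a=-i\sqrt\lambda$, we have $\Sigma=w_0P$ and $\Theta=P$. The density \eqref{eq:jump} is therefore
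\[
\frac P{8\pi}\Bigl[2(1-w_0)+\int_{w_0}^1\frac{1-w^2}{w^2}\bigl(w-w_0-(1-w^2)\artanh w\bigr)\,dw\Bigr].
\]
Since $w_0\int_{w_0}^1(w^{-2}-1)\,dw=(1-w_0)^2$, the bracket equals $\mathcal J(w_0)$.

Finally, let $\Delta=\log(\lambda/\mu)$. Then $P=2(\lambda\mu)^{1/4}\cosh(\Delta/4)$ and $w_0=\tanh(|\Delta|/4)$. The density can thus be written as
\[
(\lambda\mu)^{7/4}\,\mathcal K(\Delta)\cdot\frac1{\pi\lambda^{3/2}}\cdot\frac1{\pi\mu^{3/2}}.
\]
Undo the rescaling and divide by $\rho(S_i)\rho(S_j)$, using Proposition~\ref{prop:depth}. This gives the stated formula for $K_{ij}$. Shifting both shells by one multiplies $\lambda$ and $\mu$ by $e^h$, which gives the ratio $e^{7h/2}$.\qed

\end{document}
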